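# A Short Proof of the Approximability and Hardness of Monochromatic Bi-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Monochromatic bi-clustering asks for a partition of a binary matrix into $k$ row clusters and $\ell$ column clusters in which as many entries as possible equal the majority value of their block. The main theorem of Wulff's thesis states that, for fixed $k$ and $\ell$, a randomized algorithm approximates the optimal fraction of such entries within an additive $O(\epsilon)$, with running time depending on $\epsilon$ as $2^{O(1/\epsilon^2)}$. We prove this from a single variance computation, applied to a known sampling algorithm. The same computation makes the running time independent of the size of the matrix, provided that the partition is returned implicitly. We also prove the companion theorem, NP-hardness for all fixed $k,\ell\ge2$, by a short analysis of a construction of Feige. Throughout, the row and column partitions are not required to coincide.

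# Chapter 1. Introduction

## 1.1 Background

A data matrix records a relation between two sets, such as genes and experimental conditions, or customers and products. Bi-clustering groups the elements of both sets so that the relation between two elements can be predicted from their groups. Once a measure of the quality of this prediction is chosen, we can ask whether the best grouping can be found efficiently, and how well it can be approximated.

## 1.2 Monochromatic Bi-clustering

Wulff [12] measures a partition by its *monochromatic agreement*, the fraction of entries that equal the majority value of their block. The thesis gives an approximation scheme for this objective (Theorems 3.1.1, 3.1.2 and 3.1.5 there) and an NP-hardness result (Chapter 2 there). Wulff, Urner and Ben-David [13] later published an approximation scheme, together with a hardness proof for matrices with missing entries.

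### 1.2.1 Motivation

The approximation proof in [12] follows Goldreich, Goldwasser and Ron [7]. It calls a sample good if, for all but an $\epsilon$ fraction of the columns, it estimates the cost of every placement accurately. Good samples are obtained from the Chernoff bound, Markov's inequality and a union bound. Ordinary and exceptional columns are then charged separately, and the argument is repeated for the rows.

This route has two further drawbacks. Its sample size is of order $\epsilon^{-2}\log(1/\epsilon)$, which is too large for the stated running time. It also adds the losses of two independently computed partitions, a step that is not valid in general (see Section 3.1.1).

### 1.2.2 Relation to Earlier Work

Once the majority values of the blocks are prescribed, the problem is a *free game*. Aaronson, Impagliazzo and Moshkovitz [1] approximate free games by sampling one side, enumerating the labelings of the sample, and taking two successive best responses. This is the closest earlier work, and our Algorithm 1 is their algorithm with a smaller sample. For $n$ columns their sample has size of order $\epsilon^{-2}\log n$. The Chernoff-based analysis of Grossman and Moshkovitz [8, Section 7.1] needs order $\epsilon^{-2}\log(1/\epsilon)$.

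The dependence $2^{O(1/\epsilon^2)}$ was obtained for general dense constraint satisfaction by Mathieu and Schudy [10]; see also Yaroslavtsev [14]. These proofs track the error of a greedy process over a random ordering of the variables. Bender and Krauthgamer [3] show that $O(\epsilon^{-2})$ sampled vertices suffice to estimate the value of Max-Cut, using minimax, symmetrization and contraction. We borrow the idea of bounding the *expected* loss of sampled decisions, which appears in [10] and, earlier, in the work of Alon and Sudakov [2] on hypercube segmentation.

For hardness, [12] reduces from correlation clustering and reaches larger $k$ and $\ell$ by introducing a third entry value. Feige [4] proves that hypercube 2-segmentation, which is the binary $2\times4$ case, is NP-hard. We use his matrix. Replacing zeros by Hadamard matrices is also the method of Roth and Viswanathan [11] and of Gillis and Vavasis [6].

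### 1.2.3 The Contribution of This Work

Our contribution lies in the two analyses.

The approximation proof never asks that a sample be accurate. Each column loses little in expectation, by a two-line variance bound, and expectations add. Good samples, exceptional columns, exponential tail bounds and greedy processes are therefore all unnecessary, and the stated exponent $O(1/\epsilon^2)$ comes out directly.

The hardness proof reads Feige's matrix as an array of copies of one incidence matrix and bounds each copy separately. This removes the fractional cuts and the rounding step of [4]. It also covers all $k,\ell\ge2$ at once, with binary entries and without induction.

The introduction of [12] mentions a symmetric variant, in which the two partitions must be equal. The approximation and hardness theorems there concern the unrestricted problem, as do ours.

## 1.3 Preliminaries

We write $[q]=\{1,\dots,q\}$ and encode a binary matrix as $M\in\{-1,1\}^{m\times n}$. The numbers $k$ and $\ell$ are fixed, and constants may depend on them. Reading an entry or drawing a random index takes unit time.

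A *partition* is a pair $P=(x,y)$ with $x\in[k]^m$ and $y\in[\ell]^n$, listing the cluster of each row and each column. Clusters may be empty. A *label matrix* is a matrix $L\in\{-1,1\}^{k\times\ell}$.

**Definition 1.3.1.** The *$L$-agreement* and the *monochromatic agreement* of $P=(x,y)$ are
$$A_L(x,y)=\frac1{mn}\sum_{i,j}\mathbf 1\big[M(i,j)=L(x_i,y_j)\big],\qquad Mon^A(M,P)=\max_L A_L(x,y).$$
Their maxima over all partitions are denoted by $OPT_L$ and $OPT$.

The best $L$ for a given partition lists the majority values of its blocks, so this is the objective of [12]. The corresponding *costs* are one minus the agreements.

# Chapter 2. Hardness Result

For a graph $G=(V,E)$, let $\operatorname{cut}(G)$ be the largest number of edges with differently colored ends in a coloring of $V$ by $\ell$ colors. Computing it is NP-hard for every fixed $\ell\ge2$. For $\ell=2$ this is unweighted Max-Cut [5]. For $\ell\ge3$ it decides $\ell$-colorability, to which the NP-complete problem of 3-colorability [5] reduces by adding $\ell-3$ vertices adjacent to all others.

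Transposing if necessary, we assume in this chapter that $k\ge\ell\ge2$.

## 2.1 Construction of $M$

Orient the edges of $G$ arbitrarily. Let $D$ be the $E\times V$ matrix whose row $uv$ has $1$ in column $u$, $-1$ in column $v$, and zeros elsewhere.

Let $N=2^d$ be the least power of two exceeding $(\ell|E||V|)^2$. Let $H(g,h)=(-1)^{g\cdot h}$, for $g,h\in\{0,1\}^d$, be the Hadamard matrix of order $N$. Its columns are orthogonal, so $\|Hz\|_2=\sqrt N\|z\|_2$ for all $z$. Define the $N|E|\times N|V|$ binary matrix
$$M\big((e,g),(v,h)\big)=\begin{cases}D(e,v)&\text{if $v$ is an end of $e$,}\\ H(g,h)&\text{otherwise.}\end{cases}$$
It can be built in polynomial time. Let $M_0$ be the same matrix with $0$ in the second case.

## 2.2 Reduction Proof

**Theorem 2.2.1.** *For all fixed $k,\ell\ge2$, finding an optimal $k\times\ell$ monochromatic bi-clustering of a binary matrix is NP-hard.*

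*Proof.* Call $B$ a *block matrix* if $B(i,j)=L(x_i,y_j)$ for some $L$, $x$ and $y$. Let $\operatorname{val}(W)$ be the maximum of $\langle W,B\rangle=\sum_{i,j}W(i,j)B(i,j)$ over block matrices $B$. Since $\operatorname{val}(M)=mn(2\,OPT-1)$, an optimal partition determines $\operatorname{val}(M)$.

The matrix $M_0$ consists of $N^2$ copies of $D$, one for each pair $(g,h)$. Within a copy, row $uv$ contributes at most $2$ to $\langle M_0,B\rangle$, and contributes $0$ if columns $u$ and $v$ of that copy share a cluster. So each copy contributes at most $2\operatorname{cut}(G)$. To attain this in all copies, take an optimal coloring $\chi$, put column $(v,h)$ in cluster $\chi(v)$ and row $(uv,g)$ in cluster $\chi(u)$, and let $L(a,b)=1$ exactly when $a=b$. Hence
$$\operatorname{val}(M_0)=2N^2\operatorname{cut}(G).$$

The matrix $M-M_0$ consists of zeros and at most $|E||V|$ copies of $H$. On one such copy, $B$ equals $\sum_{b\le\ell}w_bz_b^T$, where $w_b$ is a vector of signs and $z_b$ is the indicator vector of the columns in cluster $b$. By Cauchy–Schwarz, $|w_b^THz_b|\le N^{3/2}$. Thus every block matrix satisfies
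$$|\langle M-M_0,B\rangle|\le\ell|E||V|N^{3/2}<N^2 .$$

It follows that $\operatorname{cut}(G)$ is the integer nearest to $\operatorname{val}(M)/(2N^2)$. ∎

# Chapter 3. Approximation Algorithm

## 3.1 The Approximation Scheme

Theorem 3.1.1 of [12] promises agreement at least $OPT-4\epsilon$, with high probability, in time $2^{c/\epsilon^2}$. Writing out a partition takes $m+n$ steps. The time bound must therefore either omit the dependence on the size of the matrix or refer to an implicit output. We prove the theorem under both readings.

**Theorem 3.1.1.** *For all fixed $k,\ell$ there is a constant $c$ such that, given $M$ and $\epsilon,\delta\in(0,1)$, a randomized algorithm finds with probability at least $1-\delta$ a partition $P$ with*
$$Mon^A(M,P)\ge OPT-\epsilon .$$
*This can be done*

*(a) in time $2^{c/\epsilon^2}mn\log_2(2/\delta)$, with $P$ written out;*

*(b) in time $2^{c/\epsilon^2}\delta^{-3}$, with $P$ given by a rule that computes the cluster of any row or column from $M$ in time $O(1/\epsilon^2)$.*

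We prove (a) here and (b) in Section 3.2. Ties are always broken in favor of the smallest index.

---

**Algorithm 1.** Input: $M$, a label matrix $L$, and $\epsilon$.

1. Draw $t=\lceil\ell/\epsilon^2\rceil$ rows $i_1,\dots,i_t$ independently and uniformly.
2. For each $\alpha\in[k]^t$, form a partition $(x,y)$ in two steps.
   - *Column step.* For each $j$, let $y_j$ be the $b\in[\ell]$ maximizing $|\{s: M(i_s,j)=L(\alpha_s,b)\}|$.
   - *Row step.* For each $i$, let $x_i$ be the $a\in[k]$ maximizing $|\{j: M(i,j)=L(a,y_j)\}|$.
3. Return the partition with the largest $L$-agreement.

---

### 3.1.1 Algorithm Overview

One of the guesses $\alpha$ clusters the sampled rows as an optimal partition $(x^*,y^*)$ does. For that guess, $y$ is nearly a best response to $x^*$. The algorithm does not know $x^*$, but the row step finds a row partition that does at least as well against $y$.

The rows must respond to the *computed* columns. In [12] the rows respond to an estimate of $y^*$, the columns respond to an estimate of $x^*$, and the two losses are added. However, take
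$$M=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad L=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\quad x^*=y^*=(1,1),\quad x=y=(1,2).$$
Then $A_L(x^*,y^*)=A_L(x^*,y)=A_L(x,y^*)=OPT_L=3/4$, so both losses are zero, and yet $A_L(x,y)=1/4$.

### 3.1.2 Algorithm Analysis

**Theorem 3.1.2.** *The expected $L$-agreement of the output of Algorithm 1 is at least $OPT_L-\epsilon/2$.*

We use an elementary form of the standard bound on empirical risk minimization.

**Lemma 3.1.3.** *Let $f_1,\dots,f_q$ be $\{0,1\}$-valued functions on a finite set, with means $\mu_1,\dots,\mu_q$. Let $\hat\mu_1,\dots,\hat\mu_q$ be their means on a sample of $t$ independent uniform points, and let $\beta$ be an index maximizing $\hat\mu_\beta$. Then*
$$\mathbb E\,\mu_\beta\ \ge\ \max_b\mu_b-\tfrac12\sqrt{q/t}.$$

*Proof.* For every $b$ we have $\mathbb E\,\hat\mu_\beta\ge\mathbb E\,\hat\mu_b=\mu_b$. Moreover,
$$\big(\mathbb E[\hat\mu_\beta-\mu_\beta]\big)^2\le\mathbb E\sum_b(\hat\mu_b-\mu_b)^2=\sum_b\frac{\mu_b(1-\mu_b)}t\le\frac q{4t}.\qquad∎$$

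*Proof of Theorem 3.1.2.* Fix $(x^*,y^*)$ attaining $OPT_L$, and let $(x,y)$ be the partition formed for the guess $\alpha_s=x^*_{i_s}$. For each column $j$, the cluster $y_j$ is the index $\beta$ of the lemma for the functions
$$f_b(i)=\mathbf 1[M(i,j)=L(x^*_i,b)],\qquad b\in[\ell].$$
Hence $\mathbb E\,\mu_{y_j}\ge\mu_{y^*_j}-\epsilon/2$ for the means of these functions. Averaging over $j$ gives
$$\mathbb E\,A_L(x^*,y)\ge A_L(x^*,y^*)-\epsilon/2.\tag{1}$$
The row step ensures that $A_L(x,y)\ge A_L(x^*,y)$, and the output is at least as good as $(x,y)$. ∎

*Proof of Theorem 3.1.1(a).* The amount by which the output falls short of $OPT_L$ is nonnegative and has mean at most $\epsilon/2$. By Markov's inequality it exceeds $\epsilon$ with probability at most $1/2$. The best of $\lceil\log_2(1/\delta)\rceil$ independent runs therefore has $L$-agreement at least $OPT_L-\epsilon$ with probability at least $1-\delta$.

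Do this for all $2^{k\ell}$ label matrices and return the best result. One of them has $OPT_L=OPT$, and each run takes time $O(k^t(tn+mn))$. ∎

The first paragraph of this proof also gives the guarantee for a prescribed label matrix, as in Theorem 3.1.2 of [12].

**Corollary 3.1.4.** *For all fixed $k,\ell$, maximizing the monochromatic agreement has a polynomial time approximation scheme, which may be taken to be deterministic.*

*Proof.* Majority labels match at least half of the entries, so $OPT-\epsilon/2\ge(1-\epsilon)OPT$. Thus Theorem 3.1.1(a), with accuracy $\epsilon/2$, gives a randomized scheme. For a deterministic one, run Algorithm 1 on every $L$ and all $m^t$ samples. Some sample does at least as well as the expectation in Theorem 3.1.2. ∎

## 3.2 Removing the Dependence on the Matrix Size

Only the row step and the final comparison need to read the whole matrix. Each chooses the largest of several averages, so Lemma 3.1.3 lets us carry it out on a sample. Representing partitions implicitly and comparing them on a fresh sample is an idea of [7].

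*Proof of Theorem 3.1.1(b).* It suffices to achieve error $3\epsilon$. Put $t=\lceil\max(k,\ell)/\epsilon^2\rceil$. In addition to the $t$ rows, draw $t$ independent uniform columns $j_1,\dots,j_t$, and let the row step maximize $|\{s:M(i,j_s)=L(a,y_{j_s})\}|$.

The two samples, $L$ and $\alpha$ now specify a *candidate* $(L,x,y)$, whose *score* is $A_L(x,y)$. After computing $y_{j_1},\dots,y_{j_t}$ in time $O(t^2)$, we can evaluate any $x_i$ or $y_j$ in time $O(t)$.

Take $L$ with $OPT_L=OPT$, and take $x^*$ and $\alpha$ as in the proof of Theorem 3.1.2. Conditioned on the row sample, $y$ is fixed. Apply the lemma to each row $i$, with $f_a(j)=\mathbf 1[M(i,j)=L(a,y_j)]$, and average over $i$. Together with (1), this gives
$$\mathbb E\,A_L(x,y)\ge\mathbb E\,A_L(x^*,y)-\epsilon/2\ge OPT-\epsilon .$$
By Markov's inequality, some candidate has score at least $OPT-2\epsilon$ with probability at least $1/2$. Use $r=\lceil\log_2(2/\delta)\rceil$ independent pairs of samples. With probability at least $1-\delta/2$, one of the resulting $q=r2^{k\ell}k^t$ candidates has such a score.

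Finally, draw $T=\lceil q/(\epsilon\delta)^2\rceil$ fresh independent uniform entries and return the candidate that agrees with the most of them. Given the candidates, apply the lemma to their $q$ functions $(i,j)\mapsto\mathbf 1[M(i,j)=L(x_i,y_j)]$. The returned score falls short of the best score by at most $\epsilon\delta/2$ in expectation, and hence by more than $\epsilon$ with probability at most $\delta/2$.

So with probability at least $1-\delta$ the returned partition has agreement at least $OPT-3\epsilon$. The time is $O(qt^2+qTt)\le2^{O(1/\epsilon^2)}\delta^{-3}$. ∎

**Remark 3.2.1.** The proofs in this chapter also apply to matrices over any fixed number $d$ of values. There are then $d^{k\ell}$ label matrices, and Corollary 3.1.4 uses $OPT\ge1/d$ with $\epsilon$ rescaled.

**Remark 3.2.2.** Our sample size is linear in $\ell$, whereas that of [12] is logarithmic in $\ell$. This affects only the constant $c$. If desired, the logarithm can be recovered from Hoeffding's bound $\mathbb E\,e^{\lambda(\hat\mu_b-\mu_b)}\le e^{\lambda^2/(8t)}$ [9]. Summing over $b$ and using Jensen's inequality gives $\mathbb E[\hat\mu_\beta-\mu_\beta]\le(\ln q)/\lambda+\lambda/(8t)$ for all $\lambda>0$. Optimizing $\lambda$ replaces the error in Lemma 3.1.3 by $\sqrt{(\ln q)/(2t)}$.

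# Chapter 4. Conclusions

## 4.1 Conclusions and Directions for Further Research

For fixed numbers of clusters, the approximation scheme rests on one fact: choosing among $q$ options from $t$ samples loses at most $\frac12\sqrt{q/t}$ in expectation. One application of this fact gives the scheme, and two more give an implicit solution in time independent of the matrix. Exact optimization is NP-hard for all fixed $k,\ell\ge2$ by a single reduction.

The row step relies on the freedom to change the row partition while the column partition stays fixed. It would be interesting to find an equally short argument for the symmetric variant, where this freedom is absent.
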